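# Sharp Bounds for Prediction with Expert Advice under Arbitrary Discounting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider prediction with the advice of $K$ experts in convex games with losses in $[0,1]$, under arbitrary positive discount factors announced online. We give an algorithm whose regret at every step $T$ is at most $\sqrt{(V_T/2)(\ln K+\ln\ln K+O(1))}$, where $V_T$ is the sum of the squared discount weights. We prove that the term $\ln\ln K$ is necessary, with coefficient exactly $1$, both without discounting and under exponential discounting with a factor close to $1$. The upper and lower bounds are both new even in the undiscounted case, where only the leading term was known.

## 1 Introduction

In prediction with expert advice, Learner forecasts a sequence of outcomes after seeing the forecasts of $K\ge2$ Experts. A game is a triple $(\Omega,\Gamma,\lambda)$ consisting of an outcome set, a prediction set and a loss function on $\Gamma\times\Omega$. We use the discounted protocol of Chernov and Zhdanov [5], except that we drop their requirement $\alpha_t\le1$.

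> **Protocol 1.** Prediction under arbitrary discounting
>
> Set $L_0:=0$ and $L_0^k:=0$ for $k=1,\dots,K$. For $t=1,2,\dots$:
> 1. Accountant chooses $\alpha_{t-1}>0$.
> 2. Experts choose $\gamma_t^1,\dots,\gamma_t^K\in\Gamma$.
> 3. Learner chooses $\gamma_t\in\Gamma$.
> 4. Reality chooses $\omega_t\in\Omega$. Put $\ell_t=\lambda(\gamma_t,\omega_t)$ and $\ell_t^k=\lambda(\gamma_t^k,\omega_t)$.
> 5. $L_t:=\alpha_{t-1}L_{t-1}+\ell_t$ and $L_t^k:=\alpha_{t-1}L_{t-1}^k+\ell_t^k$.

Learner wants the *regret* $R_T=L_T-\min_kL_T^k$ to be small for all $T$ simultaneously. With $\beta_1=1$ and $\beta_t=1/(\alpha_1\cdots\alpha_{t-1})$, we have $L_T=\sum_{t\le T}(\beta_t/\beta_T)\ell_t$. Our bounds are stated in terms of
$$V_T=\sum_{t=1}^T(\beta_t/\beta_T)^2,\qquad\text{so that}\quad V_0=0,\quad V_t=\alpha_{t-1}^2V_{t-1}+1 .$$
Without discounting, $V_T=T$. Under exponential discounting $\alpha_t=\alpha<1$, the value $V_T$ increases to $1/(1-\alpha^2)$.

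Chernov and Zhdanov prove two basic bounds. The first, of the form $L_T\le cL_T^k+(c\ln K)/\eta$, is already optimal in their protocol (see also the remark closing Section 2). The second [5, Theorem 2] concerns convex games with losses in $[0,1]$ and states that, when all $\alpha_t\le1$,
$$R_T\le\sqrt{\ln K}\,\sqrt{\textstyle\sum_{t\le T}\beta_t/\beta_T}.\tag{1}$$
This is the bound that we improve.

Its undiscounted form $\sqrt{T\ln K}$ long remained the best guarantee for general $K$ and an unknown horizon. When the horizon is known, $\sqrt{(T/2)\ln K}$ is attainable and asymptotically optimal [3]. Harvey, Liaw, Perkins and Randhawa [8] solved the case of an unknown horizon for $K=2$. Recently Cai et al. [2] obtained the optimal leading constant for large $K$ in the undiscounted game:
$$R_T\le\Bigl(1+O\bigl(\sqrt{\ln\ln K/\ln K}\bigr)\Bigr)\sqrt{(T/2)\ln K}\quad\text{for all }T.\tag{2}$$
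They point out that for large $K$ no lower bound exceeding $\sqrt{(T/2)\ln K}$ is known.

We show that the best possible factor in (2) is
$$1+\frac{\ln\ln K+O(1)}{2\ln K}.$$
In other words, the optimal bound for an unknown horizon is the classical bound with $K$ replaced by $\Theta(K\ln K)$. The upper bound holds under any discounting, with $V_T$ in place of $T$.

Section 2 presents the algorithm and its bound. It also derives a quantile bound with the optimal leading constant. Section 3 proves the lower bound. Three technical lemmas are proved in the Appendix.

## 2 An Upper Bound for Learner's Loss in Convex Games

A game is *convex* if for any $\gamma^1,\dots,\gamma^K\in\Gamma$ and any probability vector $p$ there is $\gamma\in\Gamma$ such that
$$\lambda(\gamma,\omega)\le\sum_kp_k\lambda(\gamma^k,\omega)\quad\text{for all }\omega\in\Omega.\tag{3}$$
One example is the *absolute loss game*, where $\Omega=\{0,1\}$, $\Gamma=[0,1]$ and $\lambda(\gamma,\omega)=|\gamma-\omega|$. Another is the *linear game* of [2, 8], where Learner chooses a probability vector $p$, Reality chooses Experts' losses in $[0,1]^K$, and Learner pays their $p$-average.

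Define
$$g(z)=z\int_0^ze^{s^2/2}\,ds-e^{z^2/2}.$$
This function is even and convex, with $g(0)=-1$, $g'(z)=\int_0^ze^{s^2/2}ds$ and $g''(z)=e^{z^2/2}$. Let $\kappa_K$ be the positive root of
$$g(\kappa)+(K-1)\,g\Bigl(\frac{\kappa}{K-1}\Bigr)=0.\tag{4}$$
The root exists and is unique, since the left-hand side increases from $-K$ to $\infty$.

**Theorem 1.** *In any convex game with losses in $[0,1]$ played according to Protocol 1, Learner can guarantee, for all $T$ and $k$,*
$$L_T\le L_T^k+\frac{\kappa_K}{2}\sqrt{V_T}.\tag{5}$$

The size of the constant is given by the following lemma, proved in the Appendix.

**Lemma 1.** *We have $\kappa_K<2\sqrt{\ln K}$ for every $K\ge2$. As $K\to\infty$,*
$$\kappa_K^2/2=\ln K+\ln\ln K+\ln2+o(1).$$

If all $\alpha_t\le1$, then $V_T\le\sum_{t\le T}\beta_t/\beta_T$. So (5) is strictly smaller than (1) for every $K$, every $T$ and every discount sequence allowed in [5]. Theorem 1 also covers factors greater than $1$, a case left open there. Under exponential discounting, the bound $\sqrt{\ln K/(1-\alpha)}$ of [5] is divided by $\sqrt{2(1+\alpha)}-o(1)$ as $K\to\infty$.

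Without discounting, (2) exceeds $\sqrt{(T/2)\ln K}$ by $O(\sqrt{\ln\ln K})\sqrt T$. For (5) the excess is $O(\ln\ln K/\sqrt{\ln K})\sqrt T$. For $K=2$, equation (4) reads $g(\kappa)=0$, and $\kappa_2\approx1.3069$ is exactly the optimal constant of [8].

Sums of squared weights already appear in the discounted bounds of [3, §2.11] and [14]. The new content of (5) is its constant.

### 2.1 Learner's Strategy

The algorithm has parameters $a\ge0$ and $w_1,\dots,w_K>0$. The convex function $g(z)+g'(a)z$ is minimal at $z=-a$. We flatten it to the left of that point:
$$f_a(z)=g(\bar z)+g'(a)\bar z,\qquad\bar z=\max\{z,-a\}.$$
Put $\Phi(v,x)=\sqrt v\,f_a(x/\sqrt v)$ for $v>0$, and $\Phi(0,0)=0$. Then $\Phi$ is convex and non-decreasing in $x$, and
$$\Phi(\alpha^2v,\alpha x)=\alpha\,\Phi(v,x)\quad\text{for all }\alpha>0.\tag{6}$$

> **Algorithm 1.** Prediction with a reference loss
>
> Set $v_0:=0$ and $x_0^k:=0$ for all $k$. For $t=1,2,\dots$:
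> 1. Read $\alpha_{t-1}$ and set $v_t:=\alpha_{t-1}^2v_{t-1}+1/4$.
> 2. For $m\in[0,1]$ define
> $$d_k(m)=w_k\bigl[\Phi(v_t,\alpha_{t-1}x_{t-1}^k+m)-\Phi(v_t,\alpha_{t-1}x_{t-1}^k+m-1)\bigr],\qquad D(m)=\sum_kd_k(m).$$
> 3. Choose $m_t$ and $p$ as follows.
>    - If $D(0)>1$, set $m_t:=0$ and $p_k:=d_k(0)/D(0)$.
>    - If $D(1)<1$, set $m_t:=1$ and $p_k:=d_k(1)+(1-D(1))/K$.
>    - Otherwise, find $m_t\in[0,1]$ with $D(m_t)=1$ and set $p_k:=d_k(m_t)$.
> 4. Read Experts' predictions and output $\gamma_t$ satisfying (3).
> 5. Read $\omega_t$ and set $x_t^k:=\alpha_{t-1}x_{t-1}^k+m_t-\ell_t^k$.

The functions $d_k$ are non-negative, continuous and non-decreasing. Hence step 3 always produces a probability vector, and it requires solving at most one monotone equation in one variable. Note that $v_t=V_t/4$.

Several ingredients come from earlier work. The potential $g$, which goes back to Davis's martingale inequalities [6], was used together with its discrete derivative in [8]. It is summed over Experts in [9, 15]. Running one betting strategy per Expert is the approach of [13]. A martingale inequality related to (5), with constant $\sqrt{(\ln K)/2}+3/2$, is proved in [10] (see the account in [2]).

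The difference from [9, 13, 15] is that Experts are compared with a reference loss $m_t$, fixed before the outcome, instead of with Learner's own loss. This resembles the additive normalization in [1] and in regularized-leader algorithms [12]. As a result, the increment $m_t-\ell_t^k$ ranges over a known interval of length $1$ rather than over $[-1,1]$.

### 2.2 Proof of Theorem 1

The first lemma represents the potential as a mixture of Hoeffding supermartingales over learning rates. Such mixtures are used in [4] and, with an improper prior as here, in [11].

**Lemma 2.** *Suppose that $v>0$, or that $v=x=0$. For every $m\in[0,1]$,*
$$(1-m)\,\Phi(v+\tfrac14,x+m)+m\,\Phi(v+\tfrac14,x+m-1)\le\Phi(v,x).$$

*Proof.* It suffices to treat $v>0$, since the other case follows by letting $v\to0$ with $x=0$. Let $\xi$ equal $m$ with probability $1-m$, and $m-1$ with probability $m$. Then $\mathrm E\xi=0$, and Hoeffding's lemma gives $\mathrm Ee^{\eta\xi}\le e^{\eta^2/8}$ for all real $\eta$.

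Put $G(v,x)=\sqrt v\,g(x/\sqrt v)$. We have
$$G(v,x)=\frac1{\sqrt{2\pi}}\int_{-\infty}^\infty\frac{e^{-\eta^2v/2}\cosh(\eta x)-1}{\eta^2}\,d\eta .$$
Indeed, both sides are even in $x$, equal $-\sqrt v$ at $x=0$ (integrate by parts), and have second derivative $v^{-1/2}e^{x^2/(2v)}$ in $x$. Applying Hoeffding's lemma under the integral, we get $\mathrm E\,G(v+\frac14,x+\xi)\le G(v,x)$ for all $x$.

Let $\bar x=\max\{x,-a\sqrt v\}$. Since $\Phi$ is non-decreasing in $x$ and $f_a(z)\le g(z)+g'(a)z$,
$$\mathrm E\,\Phi(v+\tfrac14,x+\xi)\le\mathrm E\bigl[G(v+\tfrac14,\bar x+\xi)+g'(a)(\bar x+\xi)\bigr]\le G(v,\bar x)+g'(a)\bar x=\Phi(v,x).\qquad\square$$

Let $M_0=0$ and $M_t=\alpha_{t-1}M_{t-1}+m_t$, so that $x_t^k=M_t-L_t^k$.

**Lemma 3.** *For any choice of its parameters, Algorithm 1 maintains*
$$L_t-M_t+\sum_kw_k\Phi(v_t,x_t^k)\le0.\tag{7}$$

*Proof.* For $t=0$ the left-hand side is zero. Let $t\ge1$, and write $\alpha=\alpha_{t-1}$, $m=m_t$ and $\varphi(s)=w_k\Phi(v_t,\alpha x_{t-1}^k+m-s)$. Then $\varphi(0)-\varphi(1)=d_k(m)$. By convexity, Lemma 2 and (6),
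$$\begin{aligned}w_k\Phi(v_t,x_t^k)=\varphi(\ell_t^k)&\le(1-\ell_t^k)\varphi(0)+\ell_t^k\varphi(1)\\&=(1-m)\varphi(0)+m\varphi(1)+d_k(m)(m-\ell_t^k)\\&\le\alpha w_k\Phi(v_{t-1},x_{t-1}^k)+d_k(m)(m-\ell_t^k).\end{aligned}$$

In each case of step 3 we have $d_k(m)(m-\ell_t^k)\le p_k(m-\ell_t^k)$. In the first case, $d_k\ge p_k$ and $m-\ell_t^k\le0$. In the second, $d_k\le p_k$ and $m-\ell_t^k\ge0$. In the third, $d_k=p_k$. Summing over $k$ and using (3), we obtain
$$\sum_kw_k\Phi(v_t,x_t^k)\le\alpha\sum_kw_k\Phi(v_{t-1},x_{t-1}^k)+m_t-\ell_t .$$
So the left-hand side of (7) is at most $\alpha$ times its previous value. $\square$

To prove the theorem, write $\kappa=\kappa_K$ and choose
$$a=\frac{\kappa}{K-1},\qquad w_k=w=\frac1{g'(\kappa)+g'(a)}.$$
Then $wf_a'(\kappa)=1$, so $wf_a(z)\ge wf_a(\kappa)+z-\kappa$ for all $z$. Also $f_a(z)\ge f_a(-a)$ for all $z$. By (4),
$$f_a(\kappa)+(K-1)f_a(-a)=g(\kappa)+(K-1)g(a)+g'(a)\bigl(\kappa-(K-1)a\bigr)=0.$$
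Apply the first inequality to Expert $k$ and the second to all the others. This gives $\sum_jw\,\Phi(v_T,x_T^j)\ge x_T^k-\kappa\sqrt{v_T}$. Substituting into (7) yields $L_T-L_T^k\le\kappa\sqrt{v_T}$, which is (5). $\square$

### 2.3 A Bound with respect to Quantiles

With other parameters, the same algorithm competes with every mixture of Experts. Write $\ln^+u=\ln\max\{u,1\}$.

**Theorem 2.** *Let $\pi$ be a probability vector with positive entries. Under the assumptions of Theorem 1, Algorithm 1 with $a=0$ and $w_k=\pi_k$ guarantees, for all $T$ and all probability vectors $q$,*
$$L_T\le\sum_kq_kL_T^k+\sqrt{\frac{V_T}2\sum_kq_k\ln^+\frac{q_k}{\pi_k}}+\sqrt{V_T}.$$
*In particular, if $\pi$ is uniform and at least $\epsilon K$ Experts have loss at most $L_T^\epsilon$, then*
$$L_T\le L_T^\epsilon+\sqrt{(V_T/2)\ln(1/\epsilon)}+\sqrt{V_T}.$$

Theorem 3 of [5] has the constants $2$ and $7$ in place of $1/\sqrt2$ and $1$. It also has the larger sum $\sum_t\beta_t/\beta_T$ in place of $V_T$, and assumes a compact game with finite $\Omega$. In the undiscounted case, the bound of [9] has leading term $\sqrt{2T\ln(1/\epsilon)}$ in our normalization. Theorem 2 halves this term, and so matches the leading term of the lower bound in [12].

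*Proof.* Let $u\ge0$ and $s=\sqrt{2\ln^+u}$. Since $g'(s+1)\ge e^{s^2/2}\ge u$, the function $uz-f_0(z)$ is non-increasing for $z\ge s+1$. Since $f_0\ge-1$, it follows that $uz-f_0(z)\le u(s+1)+1$ for all $z$.

Take $u_k=q_k/\pi_k$ and $z_k=x_T^k/\sqrt{v_T}$. By (7),
$$L_T-\sum_kq_kL_T^k\le\sqrt{v_T}\sum_k\pi_k\bigl(u_kz_k-f_0(z_k)\bigr)\le\sqrt{v_T}\Bigl(2+\sum_kq_k\sqrt{2\ln^+u_k}\Bigr).$$
Jensen's inequality gives the first claim. For the second, take $q$ uniform on the Experts whose loss is at most $L_T^\epsilon$. $\square$

**Remark.** The restriction $\alpha_t\le1$ can also be removed from the linear bound [5, Theorem 1], by a routine change of learning rate. That theorem assumes that for any weights $p$ Learner can ensure $\ell_t\le-\frac c\eta\ln\sum_kp_ke^{-\eta\ell_t^k}$. This inequality remains true when $\eta$ is decreased.

Put $\eta_t=\eta\beta_t/\max_{s\le t}\beta_s$ and $\psi(\eta,z)=-\frac1\eta\ln\bigl(\frac1K\sum_ke^{-\eta z_k}\bigr)$, which is non-increasing in $\eta$. Let $z_t=(L_t^k)_k$ and $\alpha=\alpha_{t-1}$, and use $p_k\propto e^{-\eta_t\alpha L_{t-1}^k}$. Since $\eta_t\le\min\{\eta,\eta_{t-1}/\alpha\}$,
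$$\ell_t+c\,\psi(\eta_t,\alpha z_{t-1})\le c\,\psi(\eta_t,z_t),\qquad\alpha\,\psi(\eta_{t-1},z_{t-1})=\psi(\eta_{t-1}/\alpha,\alpha z_{t-1})\le\psi(\eta_t,\alpha z_{t-1}).$$
By induction, $L_T\le c\,\psi(\eta_T,z_T)\le cL_T^k+\frac{c\ln K}{\eta}\max_{t\le T}\beta_t/\beta_T$.

## 3 A Matching Lower Bound for Learner's Loss

The lower bound holds even if Accountant's moves are fixed and known in advance.

**Theorem 3.** *There are absolute constants $C_0$ and $K_0$ such that for each $K\ge K_0$ there is a number $V_*(K)$ with the following property. Fix any discount sequence with $\sum_t\beta_t^2=\infty$ and $\liminf_TV_T>V_*(K)$. For any strategy of Learner in the absolute loss game and any $T_*$, there are moves of Experts and Reality and a step $T\ge T_*$ such that*
$$R_T>\sqrt{(V_T/2)(\ln K+\ln\ln K-C_0)}.$$

A strategy for the linear game yields one for the absolute loss game through (3), so the theorem holds for the linear game too. Combining it with Theorem 1 and Lemma 1 gives the following.

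**Corollary 1.** *In both games, with the infimum taken over Learner's strategies and the supremum over all plays and all $T$:*

*(a) without discounting,*
$$\inf\sup\frac{R_T}{\sqrt T}=\sqrt{\frac{\ln K+\ln\ln K+O(1)}2}\,;$$

*(b) under exponential discounting with $\alpha_0(K)\le\alpha<1$, for a suitable $\alpha_0(K)<1$,*
$$\inf\sup R_T=\sqrt{\frac{\ln K+\ln\ln K+O(1)}{2(1-\alpha^2)}}\,.$$

*The terms $O(1)$ are bounded by an absolute constant.*

Thus the constant in (5) is within $O(1/\sqrt{\ln K})$ of the optimal one. We do not determine the exact constant for $K\ge3$.

As in the two-expert lower bound of [8], we stop a random play at a square-root boundary, at a time whose tail has the critical order $t^{-1/2}$. The new element is a correlation between Experts. Each time the elapsed time quadruples, the opponents make a fair gamble, and they end the game soon after the first loss. Experts who are doing unusually well are tied to these gambles. After $\log_2\sqrt{\ln K}$ consecutive wins, an Expert's chance of reaching the boundary is multiplied by about $\sqrt{\ln K}$. The freedom to choose the stopping moment supplies a second factor $\sqrt{\ln K}$.

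We use standard stochastic calculus, namely Lévy's characterization, Girsanov's theorem and the Burkholder–Davis–Gundy inequality (see [7]).

### 3.1 Reduction to Brownian Experts

Let $W,B^1,\dots,B^K$ be independent standard Brownian motions generating the filtration $(\mathcal F_t)$. Given predictable processes $r^k$ with values in $[0,1/2]$, put
$$X_t^k=\int_0^tr_s^k\,dW_s+\int_0^t\sqrt{1-(r_s^k)^2}\,dB_s^k.\tag{8}$$
Each $X^k$ is an $(\mathcal F_t)$-Brownian motion. It represents the advantage of Expert $k$ over guessing at random. The next lemma is proved in the Appendix.

**Lemma 4.** *Let $b'>0$. Suppose that some processes (8) and some bounded stopping time $\tau\ge1$ satisfy*
$$\mathrm E\bigl[\max_kX_\tau^k-b'\sqrt\tau\bigr]>0.\tag{9}$$
*Then there is $V_*$ for which the property in Theorem 3 holds with the inequality $R_T>\frac{b'}2\sqrt{V_T}$.*

From now on $K$ is sufficiently large, and $C$ denotes absolute constants that may differ from line to line. Put
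$$b=\sqrt{2\ln(K\ln K)},\qquad J=\lfloor\log_2b\rfloor,\qquad I=\lfloor b^{1/4}\rfloor .$$
Note that $Kb^2e^{-b^2/2}\ge2$. Since $(b-C/b)^2\ge b^2-2C$, it suffices to establish (9) with $b'=b-C/b$.

### 3.2 The Opponents' Strategy

**Gambles.** Let $t_n=4^n$, and call $(t_n,t_{n+1})$ *epoch $n$*, for $n\ge0$. In this epoch put $h_s=\sqrt{3t_n}/(t_{n+1}-s)$ until the martingale
$$N_s=\exp\Bigl(\int_{t_n}^sh\,dW-\frac12\int_{t_n}^sh^2\,du\Bigr)$$
reaches $2$, and put $h_s=0$ afterwards. The epoch is *won* if $N$ reaches $2$, and *lost* otherwise. Let $H_n$ be the integral of $h^2$ over the epoch, and let $\nu$ be the index of the first lost epoch. All these objects depend on $W$ only.

**Correlations.** Let $Z_n^k=X_{t_n}^k/\sqrt{t_n}$. In an epoch $n\le\nu$ put
$$r_s^k=\min\Bigl\{\frac12,\ \frac{h_s\sqrt{t_n}}{Z_n^k}\Bigr\}\quad\text{if }1\le Z_n^k\le\frac b{10}.\tag{10}$$
In all other cases, including $s\le1$ and all times after epoch $\nu$, put $r_s^k=0$. Each $X^k$ is the same functional of $(W,B^k)$. Hence the $X^k$ are independent and identically distributed given $W$.

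**Stopping.** Let $\rho_i=(1+1/i)/4$ and $y_i=b-4i/b$. For $i=1,\dots,I$, *stage $i$* is the interval
$$[t_\nu/\rho_i^2,\ t_\nu/\rho_{i+1}^2]\subset[4t_\nu,16t_\nu].$$
The stage *succeeds* if $\max_kX_t^k\ge y_i\sqrt t$ at some time $t$ in it. Let $\tau_\infty$ be the first such time in any stage, or $16t_\nu$ if all stages fail. This is a stopping time, since $\nu$ is known at time $4t_\nu$.

The following elementary facts are proved in the Appendix.

**Lemma 5.** *(a) Epoch $n$ is won with probability $1/2$, independently of $\mathcal F_{t_n}$. In a won epoch, $h_s\sqrt{t_n}\le1+H_n$. Given that the epoch is won, $H_n>u$ with probability at most $2e^{-u/8}$.*

*(b) For each $p\ge1$ there is $C_p$, depending only on $p$, such that for all $k,m,n$ the $L^p$ norm of $X_{t_m}^k$ is at most $C_p\sqrt{t_m}$, both given $\nu=n$ and given $\nu\ge n$.*

### 3.3 Proof of Theorem 3

In Lemmas 6 and 7 we fix $n\ge J$ and apply Brownian scaling, so that $t_m=4^{m-n}$ and in particular $t_n=1$. The rules for epochs and stages keep their form. We consider one Expert and omit the index $k$. Let $\mathcal W=\sigma(W_s:s\le1)$.

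**Lemma 6.** *For $\eta\in[b/5,b/2]$ and $i\ge1$, let*
$$F_\eta=\mathrm E\bigl[e^{\eta X_1-\eta^2/2}\,\mathbf 1\{|X_1-\eta|\le i\}\bigm|\mathcal W\bigr].$$
*Then $\mathrm P(F_\eta<be^{-i}/4\mid\nu\ge n)\le Ci^{-16}$.*

*Proof.* Let $s_0=t_{n-J}=4^{-J}$, so that $\eta\sqrt{s_0}\in[1/5,1]$. All integrals below are over $[s_0,1]$.

*Step 1: a change of measure.* Let $\mathrm P_1=\mathrm P(\cdot\mid\nu\ge n)$. In each epoch, $N$ is a bounded martingale that ends at $2$ if the epoch is won and at $0$ if it is lost. So the density of $\mathrm P_1$ with respect to $\mathrm P(\cdot\mid\nu\ge n-J)$ is the product of the final values of $N$ in epochs $n-J,\dots,n-1$. By Girsanov's theorem, $W$ has drift $h$ on $[s_0,1]$ under $\mathrm P_1$. Moreover, $\mathrm P_1$-almost surely,
$$\int h\,dW-\frac12\int h^2\,ds=J\ln2.\tag{11}$$

Write $\bar r=\sqrt{1-r^2}$ and define
$$\delta=\frac{h-\eta r}{\bar r},\qquad\theta=\eta\bar r-\delta r,\qquad\mathcal E=\exp\Bigl(\int\theta\,dB-\frac12\int\theta^2\,ds\Bigr).$$
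Under $\mathrm P_1$, the process $B$ is still a Brownian motion independent of $W$. Within each epoch, $\theta$ is a bounded function of time determined by $W$ and by the value of $X$ at the start of the epoch. Conditioning epoch by epoch therefore gives $\mathrm E_1[\mathcal E\mid\mathcal W\vee\mathcal F_{s_0}]=1$. Hence $d\mathrm Q=\mathcal E\,d\mathrm P_1$ defines a probability measure that agrees with $\mathrm P_1$ on $\mathcal W\vee\mathcal F_{s_0}$.

Under $\mathrm Q$, the pair $(W,B)$ has drift $(h,\theta)=\eta(r,\bar r)+\delta(\bar r,-r)$ on $[s_0,1]$. Put $dY=\bar r\,dW-r\,dB$. Then, under $\mathrm Q$ and on this interval, $X$ is a Brownian motion with constant drift $\eta$, and $d\tilde Y=dY-\delta\,ds$ defines a Brownian motion. We also have
$$h\,dW+\theta\,dB=\eta\,dX+\delta\,dY,\qquad h^2+\theta^2=\eta^2+\delta^2 .$$
Combining these identities with (11), we get
$$e^{\eta X_1-\eta^2/2}=2^J\mathcal E\,e^{-\Lambda},\qquad\Lambda=\int\delta\,d\tilde Y+\frac12\int\delta^2\,ds-\eta X_{s_0}+\frac{\eta^2s_0}2.\tag{12}$$

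*Step 2: moments under $\mathrm Q$.* Call a random variable *tame* if each of its moments under $\mathrm Q$ is bounded by a constant depending only on the order of the moment.

By Lemma 5(b) and $\eta\sqrt{s_0}\le1$, both $\eta X_{s_0}$ and $(X_{s_0}-\eta s_0)/\sqrt{s_0}$ are tame. Since $X$ has drift $\eta$ after $s_0$, the variable $(X_s-\eta s)/\sqrt s$ is tame for every $s\in[s_0,1]$. For $n-J\le m<n$ put
$$\zeta_m=\eta\sqrt{t_m},\qquad U_m=1+H_m+|Z_m-\zeta_m|.$$
By the above and Lemma 5(a), each $U_m$ is tame.

We claim that in epoch $m$
$$|h-\eta r|\le hU_m,\qquad\text{and if }m\le n-3,\text{ then also}\quad|h-\eta r|\le4hU_m^2/\zeta_m.\tag{13}$$
If $r\ne0$, then $Z_m\ge1$, so $\eta r\le h\zeta_m/Z_m\le h(1+|Z_m-\zeta_m|)$. Thus $h$ and $\eta r$ both lie in $[0,hU_m]$, which proves the first inequality. The second follows from the first when $U_m\ge\zeta_m/4$.

Now suppose that $U_m<\zeta_m/4$ and $m\le n-3$. Then $4<\zeta_m\le b/16$, and so $Z_m\in[\frac34\zeta_m,\frac54\zeta_m]\subset[1,b/10]$. Also $h\sqrt{t_m}\le U_m\le Z_m/3$. Hence (10) gives $\eta r=h\zeta_m/Z_m$, and
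$$|h-\eta r|=h\,|Z_m-\zeta_m|/Z_m\le4hU_m/(3\zeta_m).$$
This proves (13).

Since $\bar r^2\ge3/4$ and $H_m\le U_m$, it follows that
$$\int\delta^2\,ds\le\frac43\Bigl(U_{n-1}^3+U_{n-2}^3+16\sum_{m=n-J}^{n-3}\frac{U_m^5}{\zeta_m^2}\Bigr).$$
We have $\zeta_{n-J}\ge1/5$ and $\zeta_{m+1}=2\zeta_m$, so $\sum_m\zeta_m^{-2}\le100/3$. By Minkowski's inequality, $\int\delta^2ds$ is tame. By the Burkholder–Davis–Gundy inequality, so is $\int\delta\,d\tilde Y$. Therefore $\Lambda$ is tame.

*Step 3: conclusion.* Let $A=\{\Lambda\le i,\ |X_1-\eta|\le i\}$. By Step 2 and Markov's inequality, $\mathrm Q(A^c)\le Ci^{-16}$. By (12), on $\{\nu\ge n\}$,
$$F_\eta\ge2^Je^{-i}\,\mathrm Q(A\mid\mathcal W)\ge\tfrac12be^{-i}\,\mathrm Q(A\mid\mathcal W).$$
Since $\mathrm Q$ and $\mathrm P_1$ agree on $\mathcal W$, the event $\{\mathrm Q(A\mid\mathcal W)<1/2\}$ has $\mathrm P_1$-probability at most $2\mathrm Q(A^c)$. $\square$

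**Lemma 7.** *For $n\ge J$ and $1\le i\le I$, we have $\mathrm P(\text{stage }i\text{ fails}\mid\nu=n)\le Ci^{-16}$.*

*Proof.* Write $y=y_i$, and note that $\rho_i-\rho_{i+1}\ge1/(8i^2)$. In the middle third of $[y\rho_{i+1},y\rho_i]$ choose a set $\mathcal N$ of at least $b/(100i^3)$ points spaced $3i$ apart. For large $K$ this set has three properties:

- $\mathcal N\subset[b/5,b/2]$.
- The windows $[\eta-i,\eta+i]$, $\eta\in\mathcal N$, are disjoint and lie above $b/10$.
- Each time $y^2/\eta^2$ lies in stage $i$, at distance at least $1/(2i^2)$ from its ends.

Fix $\eta\in\mathcal N$, and consider a Brownian motion $X$ started from $X_1=x$ with $|x-\eta|\le i$. We claim that it satisfies $X_t\ge y\sqrt t$ at some time in stage $i$ with probability at least
$$\tfrac12\exp(\eta x-\eta^2/2-y^2/2).\tag{14}$$

To see this, we use the classical device of replacing the boundary by a tangent. Let $\sigma$ be the first zero of
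$$\eta X_t-\frac{\eta^2t}2-\frac{y^2}2=\frac{\eta^2}2\Bigl(t-\frac{y^2}{\eta^2}\Bigr)+\eta(X_t-\eta t),\qquad t\ge1 .$$
Then $X_\sigma=(y^2+\eta^2\sigma)/(2\eta)\ge y\sqrt\sigma$. If $X$ is given drift $\eta$, Kolmogorov's inequality shows that $|X_t-\eta t|\le i+6$ on all of $[1,16]$ with probability at least $1/2$. On this event, $|\sigma-y^2/\eta^2|\le2(i+6)/\eta$. Since $i\le b^{1/4}$, this is less than $1/(2i^2)$ for large $K$, so $\sigma$ lies in stage $i$. At time $\sigma$, the likelihood ratio of the driftless law to the law with drift equals $\exp(\eta x-\eta^2/2-y^2/2)$. This proves (14).

We return to our Expert. If $\nu=n$ and $X_1$ lies in one of the windows, then $r=0$ after time $1$, because $X_1>b/10$. The later increments of $X$ are then those of $B$, which are independent of $(W,X_1)$. So on $\{\nu=n\}$, given $W$, the Expert makes stage $i$ succeed with probability at least
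$$\tfrac12e^{-y^2/2}\sum_{\eta\in\mathcal N}F_\eta .$$

The result of epoch $n$ is independent of $\mathcal W$, so Lemma 6 also holds given $\nu=n$. By Markov's inequality, outside an event of conditional probability at most $Ci^{-16}$, at least half of the points $\eta\in\mathcal N$ have $F_\eta\ge be^{-i}/4$. Since $y^2/2\le b^2/2-3i$, the success probability of one Expert is then at least
$$\frac{b^2e^{-b^2/2}e^{2i}}{1600\,i^3}\ge\frac{e^{2i}}{800\,Ki^3}.$$
Experts are independent given $W$. So all $K$ of them fail with probability at most $\exp(-e^{2i}/(800i^3))\le Ci^{-16}$. $\square$

We now return to the original time scale and finish the proof. Let
$$\Delta=\bigl(b-\max_kX_{\tau_\infty}^k/\sqrt{\tau_\infty}\bigr)^+,$$
and condition on $\nu=n\ge J$.

If $i$ is the first successful stage, then $\Delta\le4i/b$. For $i\ge2$ this requires stage $i-1$ to fail. If all stages fail, then $\Delta\le b+|X_{t_{n+2}}^1|/\sqrt{t_{n+2}}$, and the latter has conditional $L^2$ norm at most $b+C$ by Lemma 5(b). Lemma 7 and the Cauchy–Schwarz inequality give
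$$\mathrm E[\Delta\mid\nu=n]\le\frac4b\Bigl(1+C\sum_{i\ge2}\frac{i}{(i-1)^{16}}\Bigr)+C(b+C)I^{-8}\le\frac{C_*}b$$
for an absolute constant $C_*>0$.

Put $b'=b-3C_*/b$. On $\{\nu=n\}$ we have $2^{n+1}\le\sqrt{\tau_\infty}\le2^{n+2}$, and this event has probability $2^{-n-1}$. Hence, for every $n\ge J$,
$$\mathrm E\Bigl[\bigl(\max_kX_{\tau_\infty}^k-b'\sqrt{\tau_\infty}\bigr)\mathbf 1\{\nu=n\}\Bigr]\ge\frac{3C_*}b-\frac{2C_*}b=\frac{C_*}b.\tag{15}$$

Finally, take $n_1>J$. Let $\tau=\tau_\infty$ if $\nu<n_1$, and $\tau=t_{n_1}$ otherwise. This is a bounded stopping time. The expectation in (9) splits into three parts:

- The event $\{\nu<J\}$ contributes a finite amount that does not depend on $n_1$.
- The event $\{\nu\ge n_1\}$ has probability $2^{-n_1}$, and on it $\sqrt\tau=2^{n_1}$. By Lemma 5(b), it contributes at least $-(b+C)$.
- By (15), the event $\{J\le\nu<n_1\}$ contributes at least $(n_1-J)C_*/b$.

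So (9) holds when $n_1$ is large. Lemma 4 now gives the theorem with $C_0=3C_*$. $\square$

## Appendix. Proofs of Technical Lemmas

*Proof of Lemma 1.* Integrating the power series of $g''$ twice, we get
$$g(z)+1=\sum_{n\ge1}\frac{(z^2/2)^n}{n!\,(2n-1)}.$$
Take $z=2\sqrt{\ln K}$. The ratio $2^n/(2n-1)$ is at least $1$ for all $n$ and equals $2$ for $n=1$. Therefore $g(z)\ge K-2+\ln K$. For $K\ge3$ this exceeds $K-1$, and since $g\ge-1$, the left-hand side of (4) is positive at $z$. For $K=2$ that side equals $2g(z)$, which is again positive. Hence $\kappa_K<z$.

In particular, $\kappa_K/(K-1)\to0$, so (4) gives $g(\kappa_K)\sim K$. Two applications of l'Hôpital's rule show that $g(z)\sim e^{z^2/2}/z^2$ as $z\to\infty$. Thus $\kappa_K^2/2=\ln K+\ln\kappa_K^2+o(1)$. This implies $\kappa_K^2\sim2\ln K$, and substituting back gives the expansion. $\square$

*Proof of Lemma 4.* We first discretize. Bounded predictable processes are $L^2$ limits of simple ones, and $\sqrt{1-r^2}$ is Lipschitz on $[0,1/2]$. By Doob's inequality and continuity of paths, we may therefore assume the following while keeping the strict inequality (9):

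- There is a deterministic grid $0=s_0<s_1<\dots<s_n$ with $\tau\in\{s_1,\dots,s_n\}$.
- On $(s_j,s_{j+1}]$, the vector $r=(r^k)$ is constant and $\mathcal F_{s_j}$-measurable, with values in a finite set $\mathcal R\subset[0,1/2]^K$.

Given $\mathcal F_{s_j}$, the next increment of $(X^k)_k$ has law $\mu_{j,r}=\mathrm N(0,(s_{j+1}-s_j)\Sigma_r)$. Here $\Sigma_r$ has unit diagonal and off-diagonal entries $r^kr^l$.

Put $c_j=b'\sqrt{s_j}$. For $x\in\mathbb R^K$ define $u_n(x)=\max_kx_k-c_n$ and
$$u_j(x)=\max\Bigl\{\max_kx_k-c_j,\ \max_{r\in\mathcal R}\int u_{j+1}(x+\xi)\,\mu_{j,r}(d\xi)\Bigr\},$$
omitting the first option for $j=0$. Then $u_0(0)$ is the optimal value of the problem of choosing $r$ and stopping, so (9) gives $u_0(0)>0$. Each $u_j$ is $1$-Lipschitz in the maximum norm. Hence $u_0(0)$ stays positive under small changes of the $c_j$ and small changes of the $\mu_{j,r}$ in the Wasserstein-$1$ distance.

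Now consider the game. Put $S_T=\sum_{t\le T}\beta_t^2=\beta_T^2V_T$. For a large number $\Theta$, let $T_j$ be the last $T\ge0$ with $S_T\le\Theta s_j$. We have $\beta_t^2=S_{t-1}/(V_t-1)$ for $t\ge2$, and $V_t>V_*$ for all but finitely many $t$. Consequently, for large $\Theta$ we have $T_1\ge T_*$ and
$$\max_{t\le T_n+1}\frac{\beta_t^2}\Theta\le\frac{s_n}{V_*-1},\qquad\Bigl|\frac{S_{T_j}}\Theta-s_j\Bigr|\le\frac{s_n}{V_*-1}.\tag{16}$$

Before the block of steps $T_j<t\le T_{j+1}$, the opponents choose $r\in\mathcal R$. At each step of the block, Expert $k$ predicts $1$ with probability $(1+r^k)/2$ and predicts $0$ otherwise. Reality tosses a fair coin. All these draws are independent.

The vectors $\xi_t$ with coordinates $\xi_t^k=1-2\ell_t^k=(2\gamma_t^k-1)(2\omega_t-1)$ are then independent and bounded, with mean zero and covariance $\Sigma_r$. By (16) and the Lindeberg theorem, the law of $\Theta^{-1/2}\sum_t\beta_t\xi_t$, summed over the block, is arbitrarily close to $\mu_{j,r}$ once $V_*$ is large, uniformly in the discount sequence. The second moments are bounded, so this closeness also holds in the Wasserstein-$1$ distance. Likewise, $b'\sqrt{S_{T_j}/\Theta}$ is close to $c_j$.

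So for large $V_*$, the opponents can choose the vectors $r$ and a stopping time $T\in\{T_1,\dots,T_n\}$ such that
$$\mathrm E\Bigl[\max_k\sum_{t\le T}\beta_t\xi_t^k-b'\sqrt{S_T}\Bigr]>0 .$$
Whatever Learner does, $\sum_t\beta_t(1-2\ell_t)$ is a martingale, so it has mean zero at time $T$. Subtracting it, we get $\mathrm E[2\beta_TR_T-b'\beta_T\sqrt{V_T}]>0$. Hence $R_T>\frac{b'}2\sqrt{V_T}$ on some play. $\square$

*Proof of Lemma 5.* (a) Until $N$ reaches $2$, the clock $u=\int_{t_n}^sh^2$ equals $3t_n/(t_{n+1}-s)-1$. This expression runs from $0$ to $\infty$ over the epoch, and $h_s=(1+u)/\sqrt{3t_n}$. The bound on $h_s$ follows.

In this clock, $N$ is the process $e^{\tilde W_u-u/2}$ stopped at $2$, where $\tilde W$ is a Brownian motion independent of $\mathcal F_{t_n}$. The unstopped process tends to $0$, so by optional stopping it reaches $2$ with probability $1/2$. The probability that it first does so after time $u$ is at most
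$$\mathrm E\min\{1,e^{\tilde W_u-u/2}\}\le\mathrm Ee^{\tilde W_u/2-u/4}=e^{-u/8}.$$

(b) Each of the two conditioning events prescribes the results of finitely many epochs. The increment of $X^k$ over epoch $j$ is $\mathrm N(0,3t_j)$ and is independent of $\mathcal F_{t_j}$. The results of earlier epochs are $\mathcal F_{t_j}$-measurable, and the results of later epochs are independent of $\mathcal F_{t_{j+1}}$. Dropping the condition on epoch $j$ itself at most doubles the probability of the event. So the conditional $p$-th absolute moment of the increment is at most twice the unconditional one. The increment over $[0,1]$ is unaffected by the conditioning. Minkowski's inequality and summation of a geometric series complete the proof. $\square$
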